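# ON THE PARAMETRIZATIONS ADMITTED BY THE LOCAL CONVERGENCE THEORY OF LEAST-CHANGE SECANT UPDATE METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Martínez's theory of least-change secant update methods (Math. Comp. **59** (1992), 457–481) allows the Jacobian approximation to be any continuous function $\varphi(E)$ of a parameter $E$. In this paper, we ask which functions can occur when the constraint on $E$ is built from two function values and the hypotheses on this constraint hold for every value of the parameter. For $n\ge3$, we prove that if $\varphi$ is an open map from a convex domain into $\mathbb R^{n\times n}$, then $\varphi(E)=A(E)^{-1}R(E)$ with $A$ and $R$ affine. The same holds for $C^3$ submersions into symmetric, sparse, and Hart-Soul structures with free diagonal, under a combinatorial condition which is also necessary. In this smooth setting, we find all the affine-invariant positive definite updates that the theory covers for $n\ge3$. They form two families of self-scaling DFP and BFGS updates, with a parameter $\theta\in(-1/(n-1),1)$, and they converge locally and superlinearly under the usual hypotheses.

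## 1. INTRODUCTION

A quasi-Newton method for the system $F(x)=0$, $F:\mathbb R^n\to\mathbb R^n$, takes the steps
$$x_{k+1}=x_k-B_k^{-1}F(x_k),$$
and usually chooses $B_{k+1}$ among the solutions of the secant equation $Bs=y$, where $s=x_{k+1}-x_k$ and $y=F(x_{k+1})-F(x_k)$. In a least-change secant update method [5], the choice is made by an orthogonal projection onto a linear manifold.

The convergence theory of Dennis and Walker [6] treats two kinds of such methods. The direct methods project $B_k$, and the inverse methods project $B_k^{-1}$. Martínez [13] wrote instead $B_k=\varphi(x_k,E_k)$, where $\varphi$ is any continuous function, and projected the parameter $E_k$, which may lie in a space of any finite dimension. In [14] he showed that this theory contains the main results of Dennis and Walker, and he applied it to a generalization of the Hart-Soul method [9].

That comparison does not say how much is gained by letting $\varphi$ be arbitrary. In the familiar examples which use only the pair $(s,y)$, we have, for fixed $x$,

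$$(1.1)\qquad \varphi(E)=A(E)^{-1}R(E),\qquad A\text{ and }R\text{ affine}.$$

Indeed, $A=I$ for the direct and the Hart-Soul methods, $R=I$ for the inverse methods, and both factors vary in the secant updates of factorizations [11, 12]. One might expect many other possibilities. For instance, could a suitable $\varphi$ turn the members of the Broyden class which lie between DFP and BFGS into projection methods?

We show that, under the hypotheses stated in §§2–4, (1.1) is the only possibility. For the usual structures, exceptions occur precisely when the structure has a closed block of order one or two. For smooth parametrizations and $n\ge3$, it follows that the answer for the Broyden class is negative. On the other hand, the classification shows that the symmetric case has room for one extra scalar parameter, and this parameter produces superlinearly convergent self-scaling methods.

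The closest results known to us belong to the geometry of matrices. The theorems of Hua [10] and Chow [3] describe the adjacency-preserving bijections of matrix spaces and Grassmannians, and there are local holomorphic results of the same kind (see [15]). There both sides carry a matrix geometry. Here the domain has only an affine structure and an arbitrary dimension, and $\varphi$ need not be injective.

Self-scaling goes back to Oren and Luenberger [17]. At the excluded endpoint $\theta=1$, our two families become the sized DFP and inverse-sized BFGS updates, which Dennis and Wolkowicz [7] obtained from a measure of change that is not a norm. Nocedal and Yuan [16] showed that a closely related scaling can destroy superlinear convergence with unit steps. Positive results such as [1, 18] impose conditions on the sequence of scaling factors. Our factors are given by a fixed formula and are applied at every iteration without safeguards. For $\theta=0$, the convergence result is that of Broyden, Dennis, and Moré [2].

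In §2 we recall Martínez's theory and show that its hypotheses make the secant equation a linear condition on $E$. In §3 we prove (1.1) for smooth parametrizations of structured matrices, and we construct the exceptions. In §4 we remove the smoothness hypothesis for unstructured matrices. In §5 we give a normal form for the symmetric case, and in §6 we use it to classify the invariant updates.

*Notation.* We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, and $e_1,\dots,e_n$ for the coordinate vectors. The symmetric $n\times n$ matrices are denoted by $\mathbb S$, and the positive definite ones by $\mathbb S_+$. A linear manifold is a translate of a subspace. Linear manifolds are said to converge if the orthogonal projections onto them converge. A sequence of linear manifolds which all meet a fixed bounded set has a convergent subsequence.

## 2. TWO-POINT METHODS IN MARTÍNEZ'S THEORY

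Let $\Omega\subset\mathbb R^n$ be open and convex, $F\in C^1(\Omega)$, and $J=F'$. Let $D$ be an open convex subset of a finite-dimensional space $X$, and let $\varphi:\Omega\times D\to\mathbb R^{n\times n}$ be continuous. For $x,z\in\Omega$, we are given a linear manifold $V(x,z)\subset X$ and a scalar-product norm $\|\cdot\|_{xz}$ on $X$. If $P_{xz}$ is the corresponding projection onto $V(x,z)$, the iteration is

$$(2.1)\qquad x_{k+1}=x_k-\varphi(x_k,E_k)^{-1}F(x_k),\qquad E_{k+1}=P_{x_kx_{k+1}}(E_k).$$

We state the hypotheses of [14, §2] in the superlinear case. Put $\sigma(x,z)=\max\{|x-x_*|,|z-x_*|\}$. The $c_i$ are constants, $p,q>0$, and $\|\cdot\|$ is a fixed scalar-product norm on $X$.

**Assumption 1.** $F(x_*)=0$, $J(x_*)$ is nonsingular, and $|J(x)-J(x_*)|\le c_0|x-x_*|^p$ on $\Omega$.

**Assumption 2.** $E_*\in D$ and $\varphi(x_*,E_*)=J(x_*)$.

**Assumption 3.** The distance from $E_*$ to $V(x,z)$ is at most $c_1\sigma(x,z)^p$.

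**Assumption 4.** Each of the norms $\|\cdot\|$ and $\|\cdot\|_{xz}$ is at most $1+c_2\sigma(x,z)^q$ times the other.

**Theorem 2.1** (Martínez [14, Theorems 2.1 and 2.6]). *Let Assumptions 1–4 hold, and suppose that*

$$(2.2)\qquad \varphi(z,E)(z-x)=F(z)-F(x)\quad\text{for all }E\in V(x,z)\cap D.$$

*If $x_0$ and $E_0$ are close enough to $x_*$ and $E_*$, then (2.1) is well defined, and $x_k$ reaches $x_*$ or converges superlinearly to it.*

The theory needs (2.2) only asymptotically [14, (2.25)]. We formulate that requirement as a property of the manifolds rather than of one sequence of iterates. It follows from (2.2).

**Assumption 5.** If $x_k\ne z_k$ both tend to $x_*$, and $E_k\in V(x_k,z_k)$ tends to a point of $D$, then
$$\frac{|[\varphi(z_k,E_k)-J(x_*)](z_k-x_k)|}{|z_k-x_k|}\to0.$$

We speak of a *two-point method* if $X$, $D$, and $\varphi$ are fixed and $V(x,z)$ is determined by $x$, $z$, $F(x)$, and $F(z)$. The norms may depend on $F$ in any way. Fix $x_*$ and write $\varphi(E)=\varphi(x_*,E)$. The method is *consistent* if, for every $E_*\in D$, Assumptions 3 and 5 hold for the linear system

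$$(2.3)\qquad F(x)=\varphi(E_*)(x-x_*).$$

Define
$$\Sigma(s,y)=\{E\in D\mid\varphi(E)s=y\}.$$
We call $\varphi$ *secant-linear* if every nonempty $\Sigma(s,y)$ is the intersection of $D$ with a linear manifold. Since $D$ is open, this manifold is the affine hull of $\Sigma(s,y)$. Using these hulls as the manifolds $V(x,z)$, we obtain a consistent method from any secant-linear $\varphi$. The converse also holds.

**Theorem 2.2.** *For a consistent two-point method, $\varphi$ is secant-linear. Moreover, for the system (2.3), $s\neq0$, and $y=\varphi(E_*)s$, the manifolds $V_\tau=V(x_*+\tau s,x_*+2\tau s)$ converge to the affine hull of $\Sigma(s,y)$ as $\tau\downarrow0$.*

*Proof.* The systems (2.3) defined by the different points of $\Sigma(s,y)$ coincide on the line $x_*+\mathbb Rs$, so they all produce the same $V_\tau$. By Assumption 3, the distance from each of these points to $V_\tau$ tends to zero. Hence every sequence $\tau_k\downarrow0$ has a subsequence along which $V_{\tau_k}$ converges to a linear manifold $V_0\supset\Sigma(s,y)$.

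A point $E\in V_0\cap D$ is a limit of points of $V_{\tau_k}$. Assumption 5 and the continuity of $\varphi$ give $\varphi(E)s=y$. Thus $V_0\cap D=\Sigma(s,y)$. So $V_0$ is the affine hull of this set, whatever the subsequence. $\square$

*Remarks.* The Secant-Finite Difference and partitioned methods discussed in [14] use further function values, so they are not two-point methods.

If $\varphi$ is injective, consistency only asks that the hypotheses hold for all the linear systems that $\varphi$ can represent. Otherwise it is a real restriction. For example, take $\varphi(E_1,E_2)=(E_1+E_2^{-1})/2$ with the constraints $E_1s=y$ and $E_2y=s$. This runs two methods in parallel and averages them. Assumption 3 holds only at the pairs $(J,J^{-1})$, and restriction to scalar matrices shows that $\varphi$ is not secant-linear.

## 3. CHARACTERIZATION OF THE SECANT-LINEAR PARAMETRIZATIONS

Let $\mathcal A\subset\mathbb R^{n\times n}$ be a linear manifold whose parallel subspace $\mathcal S$ contains all the diagonal matrices. A *regular parametrization* of $\mathcal A$ is a $C^3$ map $\varphi:D\to\mathcal A$ such that $\varphi'(E)X=\mathcal S$ for all $E\in D$. It need not be injective or onto.

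For $j\ne k$, write $j\to k$ if some matrix of $\mathcal S$ has a nonzero $(j,k)$ entry. A set of indices is *closed* if no arrow leaves it.

**Assumption S.** No closed set has exactly one or two elements.

For general matrices and for symmetric matrices, this means that $n\ge3$. For a sparsity pattern containing the diagonal, it means that every equation involves at least two unknowns and every two equations together involve at least three. For the generalized Hart-Soul structure [14, §6],
$$\mathcal A=\Big\{M_m+\sum_{j=1}^{m-1}C_jM_j+C_0\ \Big|\ C_0,\dots,C_{m-1}\text{ diagonal}\Big\},$$
it holds, for instance, if $m\ge2$, $n\ge3$, and $M_1$ is the central difference matrix.

**Theorem 3.1.** *Let Assumption S hold. A regular parametrization $\varphi$ of $\mathcal A$ is secant-linear if and only if there are affine maps $A,R:X\to\mathbb R^{n\times n}$ such that $A(E)$ is nonsingular and $\varphi(E)=A(E)^{-1}R(E)$ for all $E\in D$.*

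We need two lemmas. In both, $\Phi:X\to\mathcal S$ is linear and onto, and $H_j\in X$ satisfies $\Phi H_j=e_je_j^T$. Linear analogues of the first lemma are studied in [4].

**Lemma 3.2.** *Let $T:X\to\mathbb R^{n\times n}$ be a homogeneous quadratic map such that $\ker\Phi H\subset\ker T(H)$ for all $H$. Then $T(H)=\alpha(H)\Phi H$ for a linear map $\alpha:X\to\mathbb R^{n\times n}$.*

*Proof.* Write $H=\sum t_jH_j+H'$, where $\Phi H'$ has zero diagonal. The polynomial $d(H)=\det\Phi H$ has degree one in each $t_j$, and the coefficient of $t_1\cdots t_n$ is $1$. So each irreducible factor $f$ of $d$ involves some $t_j$, occurs only once, and has the form $f=at_j+b$, where $a\neq0$ and $b$ are polynomials free of $t_j$.

Let $P$ be a polynomial which vanishes at the real zeros of $d$. Division gives $a^\nu P=hf+r$ for some $\nu$, with $r$ free of $t_j$. Substituting $t_j=-b/a$ shows that $r$ vanishes wherever $a$ does not, so $r=0$. Since $f$ does not divide $a$, it divides $P$. Hence $d$ divides $P$.

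If $d(H)=0$, the columns of $\operatorname{adj}\Phi H$ lie in $\ker\Phi H$, so $T(H)\operatorname{adj}\Phi H=0$. Therefore $T(H)\operatorname{adj}\Phi H=d(H)\alpha(H)$ for a polynomial map $\alpha$, which is homogeneous of degree one. Multiply on the right by $\Phi H$ and cancel $d$. $\square$

**Lemma 3.3.** *Let Assumption S hold, fix an index $i$, and let $\beta:X\to\mathbb R^n$ be linear. If $\beta(H)^T\Phi H$ is a multiple of $e_i^T$ for all $H$, then $\beta=0$.*

*Proof.* By density, it suffices to show that $\beta(H)=0$ when $N=\Phi H$ has $N_{jk}\ne0$ for all arrows $j\to k$. Put $b(t)=\beta(H+\sum t_jH_j)$, an affine function of $t$. Then

$$(3.1)\qquad t_jb_j(t)+\sum_kN_{kj}b_k(t)=0\qquad(j\ne i).$$

The terms of degree two show that $b_j$ is constant for $j\ne i$. The terms of degree one then give
$$t_jb_j+N_{ij}[b_i(t)-b_i(0)]=0\qquad(j\ne i).$$
So, for $j\neq i$, we have $b_j=0$ unless $i\to j$.

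If $i\to j$ and $i\to k$ with $j\ne k$, then $t_jb_j/N_{ij}=t_kb_k/N_{ik}$ identically, and $b_j=b_k=0$. If $i\to j$ is the only arrow from $i$, there is an arrow $j\to k$ with $k\notin\{i,j\}$, because $\{i,j\}$ is not closed. Equation (3.1) for the index $k$ then reduces to $N_{jk}b_j=0$.

Thus $b_j=0$ for all $j\ne i$. Since $\{i\}$ is not closed, there is an arrow $i\to j$, and (3.1) gives $b_i=0$. $\square$

*Proof of Theorem 3.1.* If $\varphi=A^{-1}R$, the secant equation is the affine equation $R(E)s=A(E)y$.

Conversely, let $\varphi$ be secant-linear. We use a matrix version of the classical integrability argument for projectively flat connections. Subscripts $H,L$ on $\varphi$ denote directional derivatives.

For fixed $s$, the map $E\mapsto\varphi(E)s$ is a submersion into the linear manifold $\mathcal As$. So its level set through $E$ has the tangent space $\{H\mid\varphi_Hs=0\}$. This level set is an open part of a linear manifold, so it contains $E+\tau H$ for such $H$ and small $\tau$. Hence $\varphi_Hs=0$ implies $\varphi_{HH}s=0$. By Lemma 3.2 and polarization, at each $E$ there is a linear map $\alpha=\alpha_E$ such that

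$$(3.2)\qquad \varphi_{HL}+\alpha(H)\varphi_L+\alpha(L)\varphi_H=0\quad\text{for all }H,L\in X.$$

Near any point, $X$ has a basis of vectors $H$ for which $\varphi_H$ is nonsingular. For these, $\alpha(H)=-\frac12\varphi_{HH}\varphi_H^{-1}$. So $\alpha_E$ is a $C^1$ function of $E$. Define the bilinear map
$$\Theta(H,L)=\partial_H\alpha(L)+\alpha(H)\alpha(L).$$

Differentiate (3.2) in the direction $H$, and subtract the derivative of $\varphi_{HH}+2\alpha(H)\varphi_H=0$ in the direction $L$. We obtain
$$\partial_H\alpha(H)\,\varphi_L+[\partial_H\alpha(L)-2\partial_L\alpha(H)]\varphi_H-\alpha(H)\varphi_{HL}+\alpha(L)\varphi_{HH}=0.$$
Eliminating the second derivatives by (3.2), we have

$$(3.3)\qquad \Theta(H,H)\varphi_L=[2\Theta(L,H)-\Theta(H,L)]\varphi_H.$$

Fix $E$ and choose $L$ with $\varphi_L=e_ie_i^T$. Each row of the bracket in (3.3) is a linear function of $H$ to which Lemma 3.3 applies. So the $i$th column of $\Theta(H,H)$ vanishes. As $i$ is arbitrary, $\Theta$ is alternating, and (3.3) becomes $3\Theta(L,H)\varphi_H=0$ for all $H,L$. Since $\varphi_H$ is nonsingular for a dense set of $H$, we conclude that $\Theta=0$.

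Now fix $E_0\in D$ and define $A(E)=I+\alpha_{E_0}(E-E_0)$. Along a segment $E_\tau=E_0+\tau H$ in $D$, put
$$\Gamma_\tau(L)=A(E_\tau)\alpha_{E_\tau}(L)-\alpha_{E_0}(L).$$
Since $\Theta=0$, we have $\frac d{d\tau}\Gamma_\tau(L)=-\Gamma_\tau(H)\alpha_{E_\tau}(L)$. This is a linear differential system with $\Gamma_0=0$. Hence $A(E)\alpha_E(L)=\alpha_{E_0}(L)$ throughout $D$.

In particular, $\frac d{d\tau}A(E_\tau)=A(E_\tau)\alpha_{E_\tau}(H)$, so $A$ is nonsingular on $D$. Finally,
$$(A\varphi)_{HH}=A\varphi_{HH}+2\alpha_{E_0}(H)\varphi_H=A[\varphi_{HH}+2\alpha(H)\varphi_H]=0.$$
Thus $R=A\varphi$ is affine. $\square$

The next theorem shows that Assumption S cannot be weakened. Its hypothesis on rows holds for every closed set of a sparsity pattern, of a symmetric sparsity pattern, or of a generalized Hart-Soul structure. For these structures, therefore, Assumption S is necessary and sufficient for the conclusion of Theorem 3.1.

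**Theorem 3.4.** *Let $\mathcal I$ be a closed set with one or two elements. Suppose that replacing the rows with indices in $\mathcal I$ by zeros maps $\mathcal S$ into itself. Then $\mathcal A$ has an analytic, regular, secant-linear parametrization which is not rational.*

*Proof.* We have $\mathcal S=\mathcal S_1\oplus\mathcal S_2$, where the matrices of $\mathcal S_1$ are supported on $\mathcal I\times\mathcal I$ and those of $\mathcal S_2$ vanish in the rows $\mathcal I$. Take $X=\mathcal S$, $B_0\in\mathcal A$, and
$$\varphi(E_1+E_2)=B_0+\chi(E_1)+E_2,$$
where $E_1$ ranges over a small ball about $0$ in $\mathcal S_1$, and $\chi$ takes values in $\mathcal S_1$. The secant equation splits by rows, so we only need a suitable $\chi$ for matrices of order one or two.

For order one, take $\chi=\exp$. For order two, take

$$(3.4)\qquad \chi(E)=\rho E,\qquad \rho=\frac{2}{1+\sqrt{1-4\det E}}.$$

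This map is analytic, $\chi'(0)$ is the identity, and $\chi(\tau I)$ is not rational in $\tau$. Also $0<\rho<2$ and $\rho=1+\det\chi(E)$.

Let $s,y\in\mathbb R^2$, $s\ne0$. Choose $w$ with $\det(s,w)=1$, and put $\ell(E)=\det(y,Ew)$. If $\chi(E)s=y$, then $\det\chi(E)=\rho\ell(E)$, so $1/\rho=1-\ell(E)$. Hence $\ell(E)<1/2$ and

$$(3.5)\qquad Es=(1-\ell(E))y.$$

On the linear manifold (3.5) we have $\det E=(1-\ell)\ell$, that is, $1-4\det E=(1-2\ell)^2$. So $\ell\ne1/2$ on its intersection with the ball, which is convex. If $\chi(E)s=y$ has a solution, it follows that $\ell<1/2$ on the whole intersection. There $\rho=1/(1-\ell)$, and so $\chi(E)s=y$. $\square$

*Remark.* Theorem 3.1 also identifies the algorithms. If $V(x,z)=\{E\mid R(E)s=A(E)y\}$, the pair $(A,R)$ at $E_{k+1}$ is the solution of
$$\text{Minimize }\|(A,R)-(A(E_k),R(E_k))\|\quad\text{s.t. }Rs=Ay,\ (A,R)\in\mathcal M,$$
where $\mathcal M=\{(A(E),R(E))\mid E\in X\}$ and the norm is the quotient norm induced by $\|\cdot\|_{xz}$. So the factorization updates of [12], with a general manifold and a general scalar product, exhaust these methods.

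## 4. CONTINUOUS PARAMETRIZATIONS

In [13, 14], $\varphi$ is only continuous. For unstructured matrices, we show that smoothness is automatic if $\varphi$ is open.

**Theorem 4.1.** *Let $n\ge3$, and let $\varphi:D\to\mathbb R^{n\times n}$ be continuous, open, and secant-linear. Then $\varphi$ is a regular parametrization of $\mathbb R^{n\times n}$. Hence it has the form (1.1) on $D$.*

*Proof.* *Step 1.* Let $s_1,\dots,s_k$ be linearly independent. The map $f(E)=(\varphi(E)s_1,\dots,\varphi(E)s_k)$ is continuous and open into $\mathbb R^{kn}$. For $b\in f(D)$, we have $f^{-1}(b)=V_b\cap D$ for a linear manifold $V_b$.

Let $b_j\to b$. By openness, each point of $V_b\cap D$ is a limit of points of $V_{b_j}$. By continuity, each subsequential limit of $V_{b_j}$ meets $D$ inside $V_b$. As in Theorem 2.2, it follows that $V_{b_j}\to V_b$.

Take a linear manifold $Y$ complementary to $V_b$ through a point of $V_b\cap D$. For $b'$ near $b$, the set $Y\cap V_{b'}$ is a single point, which depends continuously on $b'$. This gives a continuous local inverse of $f|_Y$. By invariance of dimension, $V_b$ has codimension $kn$.

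*Step 2.* Let $\Pi\subset\mathbb R^{2n}$ be a subspace of the graph of some $\varphi(E)$. Denote by $\mathcal W(\Pi)$ the space of affine maps $X\to\mathbb R^n$ which vanish on $\bigcap_{v\in\Pi}\Sigma(v)$. By Step 1, $\dim\mathcal W(\Pi)=n^2\dim\Pi$.

For subspaces $\Pi,\Pi'$ of the same graph, the corresponding linear manifolds meet in $D$. So $\mathcal W(\Pi+\Pi')=\mathcal W(\Pi)+\mathcal W(\Pi')$. Counting dimensions, we obtain

$$(4.1)\qquad \mathcal W(\Pi\cap\Pi')=\mathcal W(\Pi)\cap\mathcal W(\Pi').$$

We write $\mathcal W(v_1,\dots,v_k)$ when $\Pi$ is spanned by $v_1,\dots,v_k$. Vectors are called *compatible* if they are linearly independent and lie in one graph.

*Step 3.* We now adapt the usual proof of the fundamental theorem of projective geometry (see [8]). Fix $E_0\in D$. Subtracting a constant, assume that $\varphi(E_0)=0$. Let $o=(e_n,0)$, and choose $\ell_0\in\mathcal W(o)$ with linearly independent components.

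If $o,v$ are compatible, then $\mathcal W(o,v)=\mathcal W(v)\oplus\mathcal W(o+v)$. So there is a unique $\ell(v)\in\mathcal W(v)$ such that $\ell_0+\ell(v)\in\mathcal W(o+v)$. By Step 1, $\ell(s,y)$ is continuous in $y$. Its components are independent, because $\mathcal W(o)\cap\mathcal W(o+v)=0$. Hence $\Sigma(v)$ is exactly the zero set of $\ell(v)$ in $D$.

If $o,v,w$ are compatible, (4.1) gives
$$\ell_0+\ell(v)+\ell(w)\in\mathcal W(o+v,w)\cap\mathcal W(o+w,v)=\mathcal W(o+v+w).$$
Consequently, $\ell(v)+\ell(w)\in\mathcal W(v,w)\cap\mathcal W(o,v+w)=\mathcal W(v+w)$. By uniqueness,

$$(4.2)\qquad \ell(v+w)=\ell(v)+\ell(w).$$

*Step 4.* Take the basis $s_j=e_j$ for $j<n$, and $s_n=e_2+e_n$. Since $n\ge3$ and $\varphi$ is open, $o,(s_1,y),(s_j,y')$ are compatible for $j\ge2$ and small $y,y'$. So
$$\ell(s_1,y)+\ell(s_j,y')=\ell(s_1+s_j,y+y').$$
It follows that $\ell(s_j,y)-\ell(s_j,0)$ is the same for all $j=1,\dots,n$ and is additive in $y$ near $0$. Being continuous, it is linear there. Therefore
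$$\ell(s_j,y)(E)=R(E)s_j-A(E)y$$
for small $y$, with $A$ and $R$ affine. Taking $y=\varphi(E)s_j$, we obtain $A\varphi=R$ near $E_0$.

If $A(E_0)y=0$ and $y$ is small, then $E_0\in\Sigma(s_1,y)$, so $y=0$. Thus $A(E_0)$ is nonsingular, and $\varphi$ is analytic near $E_0$. The $n^2$ components of the maps $\ell(s_j,0)$ vanish at $E_0$, and they are independent by Steps 2 and 3. So $\varphi'(E_0)=A(E_0)^{-1}R'$ is onto. Since $E_0$ is arbitrary, Theorem 3.1 applies. $\square$

## 5. PARAMETRIZATIONS OF THE SYMMETRIC MATRICES

Symmetry leaves very little freedom in (1.1).

**Theorem 5.1.** *Let $n\ge3$, and let $\varphi$ be a secant-linear regular parametrization of $\mathbb S$. Let $E_*\in D$, $B_*=\varphi(E_*)$, and $\Phi=\varphi'(E_*)$. There exist $K\in\mathbb S$ and a linear functional $\lambda$ on $X$ such that, for $H$ near $0$,*

$$(5.1)\qquad \varphi(E_*+H)=B_*+(I+GK)^{-1}G,\qquad G=\frac{\Phi H}{1+\lambda(H)}.$$

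*Proof.* By Theorem 3.1, $\varphi=A^{-1}R$, and we may assume that $A(E_*+H)=I+\alpha(H)$ with $\alpha$ linear. The affine map $A(\varphi-B_*)$ vanishes at $E_*$ and has derivative $\Phi$. So
$$\varphi(E_*+H)=B_*+(I+\alpha(H))^{-1}\Phi H.$$
The term of second order shows that $\alpha(H)\Phi H$ is symmetric. Hence so is $\alpha(H)\Phi L+\alpha(L)\Phi H$.

Let $u,v\in\ker\Phi H$ be independent, and put $N=\alpha(H)^T$. Choosing $\Phi L=\xi\xi^T$, we obtain
$$(\xi^TNu)(\xi^Tv)=(\xi^TNv)(\xi^Tu)\quad\text{for all }\xi\in\mathbb R^n.$$
By unique factorization, $Nu=cu$ and $Nv=cv$ with the same $c$. So $N$ acts as a scalar on $\ker\Phi H$ whenever this kernel has dimension at least two. In particular, $\alpha(H)$ is a scalar matrix if $\Phi H=0$.

Let $\iota$ be a linear right inverse of $\Phi$. Since $n\ge3$, the same observation gives, for $w\neq0$,
$$\alpha(\iota(ww^T))=c(w)I+w\,k(w)^T.$$
For $i\ne j$, the entry $w_ik_j(w)$ is a quadratic form in $w$ which vanishes when $w_i=0$. Hence there is a matrix $K$ such that $k(w)=K^Tw$ for all $w$ without zero coordinates.

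The corresponding matrices $ww^T$ span $\mathbb S$. Therefore $\alpha(H)=(\Phi H)K+\lambda(H)I$ for all $H$, with $\lambda$ linear. Taking $\Phi H=I$ shows that $K$ is symmetric, and (5.1) follows. $\square$

*Remark.* With $r=y-B_*s$, the secant equation reads $G(s-Kr)=r$. For $\lambda=0$, the choices $K=0$ and $K=-B_*^{-1}$ give the direct and the inverse parametrizations of Dennis and Walker. However large $X$ is, the only further freedom lies in the constant matrix $K$ and in one scalar denominator.

## 6. GENERALIZATION OF THE DFP AND BFGS METHODS

Let $\mathcal C=\{(B,s,Bs)\mid B\in\mathbb S_+,\ s\ne0\}$. An *update* is a map $U$ from a neighborhood of $\mathcal C$ in $\mathbb S_+\times\mathbb R^n\times\mathbb R^n$ into $\mathbb S_+$. Since the theory is local, we identify updates which coincide near $\mathcal C$. An update is *invariant* if

$$(6.1)\qquad U(cT^TBT,\ T^{-1}s,\ cT^Ty)=cT^TU(B,s,y)T$$

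for all nonsingular $T$ and all $c>0$, its domain being preserved by these transformations. This expresses invariance under affine changes of variables and scaling of the objective function.

We say that $U$ is *covered* by Martínez's theory if there is a consistent two-point method with the following properties.

(a) The map $\varphi$ does not depend on $x$, and it is a regular parametrization of $\mathbb S$ with values in $\mathbb S_+$.

(b) For each $E_*\in D$, the system (2.3) satisfies Assumption 4, and
$$\varphi(P_{xz}E)=U(\varphi(E),z-x,F(z)-F(x))$$
for all $E$ near $E_*$ and all $x\ne z$ near $x_*$.

For $\theta\in\mathbb R$, define

$$(6.2)\qquad \mathrm{DFP}_\theta(B,s,y)=\gamma\Big(I-\frac{ys^T}{s^Ty}\Big)B\Big(I-\frac{sy^T}{s^Ty}\Big)+\frac{yy^T}{s^Ty},\qquad \frac1\gamma=1-\theta+\theta\,\frac{s^TBs}{s^Ty},$$

$$(6.3)\qquad \mathrm{BFGS}_\theta(B,s,y)=\mathrm{DFP}_\theta(B^{-1},y,s)^{-1}.$$

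These are invariant updates, defined where $s^Ty$ and the scaling factor are positive. For $\theta=0$ they are the DFP and BFGS formulas.

**Theorem 6.1.** *Let $n\ge2$ and $-1/(n-1)<\theta<1$, and let $U$ be $\mathrm{DFP}_\theta$ or $\mathrm{BFGS}_\theta$. Then $U$ is covered by Martínez's theory. Moreover, let $F$ be a gradient which satisfies Assumption 1 with $J(x_*)\in\mathbb S_+$. If $x_0$ and $B_0\in\mathbb S$ are close enough to $x_*$ and $J(x_*)$, the iteration*
$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}=U(B_k,x_{k+1}-x_k,F(x_{k+1})-F(x_k))$$
*is well defined, and $x_k$ reaches $x_*$ or converges superlinearly to it.*

*Proof.* Consider first $\mathrm{DFP}_\theta$. With $s=z-x$ and $y=F(z)-F(x)$, define
$$X=\mathbb R\times\mathbb S,\quad D=(0,\infty)\times\mathbb S_+,\quad\varphi(t,S)=S/t,\quad V(x,z)=\{(t,S)\mid Ss=ty\}.$$
This is a consistent two-point method, and (a) and (2.2) hold.

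Let $W=\int_0^1J(x+\tau s)\,d\tau$. Then $Ws=y$ and $|W-J(x_*)|\le c_0\sigma(x,z)^p$. Restricting $\Omega$ to a small ball, we may assume that $W$ stays in a compact subset of $\mathbb S_+$.

Put $\nu=1+(n-1)\theta>0$. On $X$ we use the linear coordinates
$$Z=W^{-1/2}SW^{-1/2}-tI,\qquad m=\nu t+\theta\operatorname{tr}Z,$$
and we define

$$(6.4)\qquad \|(t,S)\|_{xz}^2=m^2+\operatorname{tr}Z^2-\frac\theta\nu(\operatorname{tr}Z)^2.$$

This form is positive definite, because $1-n\theta/\nu=(1-\theta)/\nu>0$.

Let $\|\cdot\|$ be the norm obtained with $W=J(x_*)$. The coefficients of (6.4) are smooth functions of $W$, so Assumption 4 holds with $q=p$. For $E_*=(t_*,t_*J(x_*))$ with $t_*>0$, Assumption 2 is clear. Assumption 3 holds because $(t_*,t_*W)\in V(x,z)$.

Let us compute the projection for $s\neq0$. In an orthonormal basis whose first vector is $u=W^{1/2}s/|W^{1/2}s|$, write

$$(6.5)\qquad Z=\begin{pmatrix}a&b^T\\ b&C\end{pmatrix},\qquad \Lambda_\theta Z=\begin{pmatrix}0&0\\0&C-\theta aI\end{pmatrix}.$$

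The manifold $V(x,z)$ is given by $a=0$, $b=0$. The matrix $Z-\Lambda_\theta Z$ has trace $\nu a$. So its scalar product with $\operatorname{diag}(0,C')$, in the sense of (6.4), is $\theta a\operatorname{tr}C'-\theta a\operatorname{tr}C'=0$. Hence the projection keeps $m$ and replaces $Z$ by $\Lambda_\theta Z$.

It follows that $t_+=t+\theta a$. With $B=S/t$, we have $a=t(s^TBs/s^Ty-1)$, so $t_+=t/\gamma$. Also $W^{-1/2}S_+W^{-1/2}=\operatorname{diag}(t_+,C+tI)$. Therefore
$$W^{-1/2}(S_+/t_+)W^{-1/2}=uu^T+\gamma(I-uu^T)W^{-1/2}BW^{-1/2}(I-uu^T),$$
which is (6.2). This proves (b). The convergence follows from Theorem 2.1 with $t_*=1$ and $E_0=(1,B_0)$.

For $\mathrm{BFGS}_\theta$, take $\varphi(t,S)=tS^{-1}$ and $V(x,z)=\{(t,S)\mid Sy=ts\}$. Repeat the argument with $s$ and $y$ interchanged, and with $W$, $J(x_*)$, and $B$ replaced by their inverses. $\square$

We now prove that there are no other examples.

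**Theorem 6.2.** *Let $n\ge3$. An invariant update is covered by Martínez's theory, in the sense of (a) and (b), if and only if it is $\mathrm{DFP}_\theta$ or $\mathrm{BFGS}_\theta$ with $-1/(n-1)<\theta<1$.*

*Proof.* Sufficiency is Theorem 6.1. Let $U$ be invariant and covered. In (b), take $x=x_*+\tau s$ and $z=x_*+2\tau s$, and let $\tau\downarrow0$. By (6.1), $U(B,\tau s,\tau y)=U(B,s,y)$. So Theorem 2.2 and Assumption 4 give

$$(6.6)\qquad \varphi(P_sE)=U(\varphi(E),s,\varphi(E_*)s)\quad\text{for }E\text{ near }E_*.$$

Here $P_s$ is the orthogonal projection onto the affine hull of $\Sigma(s,\varphi(E_*)s)$, for a scalar product which may depend on $E_*$ but not on $s$.

We shall use only (5.1) and (6.6). These properties are preserved if we translate $X$ or replace $\varphi$ by $T^T\varphi T$. In the latter case, $K$ becomes $T^{-1}KT^{-T}$.

*Step 1. The update in the variable $G$.* Consider any representation (5.1), normalized so that $E_*=0$ and $B_*=I$. The range of $P_s$ is $\{E\mid(\Phi E)s=0\}$, which contains $\ker\Phi$. So $P_s$ leaves $(\ker\Phi)^\perp$ invariant. Identify this subspace with $\mathbb S$ by means of $\Phi$. Then $P_s$ becomes a projection $\Lambda$ of $\mathbb S$, which is orthogonal for a scalar product independent of $s$.

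Let $Z=\varphi(E)-I$ and $Z_+=U(I+Z,s,s)-I$, and let $G,G_+$ be the corresponding matrices in (5.1). Since $E=G/(1-\lambda(G))$, we have

$$(6.7)\qquad G=Z(I-KZ)^{-1},\qquad G_+=\frac{\Lambda G}{1+\mu(G)},\qquad Z_+=(I+G_+K)^{-1}G_+,$$

where $\mu(G)=\lambda(\Lambda G-G)$. Thus $Z_+$ is analytic in $Z$ near $0$, it vanishes at $0$, its linear part is $\Lambda Z$, and $Z_+s=0$.

*Step 2. Consequences of invariance.* Let $|s|=1$. Partition $Z$ as in (6.5), in an orthonormal basis beginning with $s$, and write $Z_+=\operatorname{diag}(0,h(a,b,C))$. By (6.1), the function $h$ depends only on $U$.

Taking $T=\operatorname{diag}(1,Q)$ with $Q$ orthogonal, we obtain
$$h(a,Q^Tb,Q^TCQ)=Q^Th(a,b,C)Q.$$
So $h$ is even in $b$, and $h(a,0,0)$ is a scalar matrix. Also, $h(0,b,0)$ commutes with every $Q$ which fixes $b$, and hence

$$(6.8)\qquad h(0,b,0)=\eta|b|^2I+g\,bb^T+O(|b|^3),$$

where the constants $\eta$ and $g$ depend only on $U$. Taking $T=\operatorname{diag}(1,(I+C)^{1/2})$, we obtain

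$$(6.9)\qquad I+h(a,0,C)=\gamma(a)(I+C),$$

where $\gamma(a)$ is a scalar and $\gamma(0)=1$. Put $\theta=-\gamma'(0)$. Comparing linear parts, we see that $\Lambda$ is the map $\Lambda_\theta$ of (6.5).

*Step 3. Determination of $K$.* Take $a=0$ and $C=0$, so that $\Lambda Z=0$. By (6.7), $Z_+=\Lambda(ZKZ)+O(|b|^3)$. The diagonal blocks of $ZKZ$ are $b^TK'b$ and $(s^TKs)bb^T$, where $K'$ is the lower right block of $K$. So (6.8) gives
$$\eta|b|^2I+g\,bb^T=(s^TKs)\,bb^T-\theta(b^TK'b)I.$$
Since $n-1\ge2$, it follows that $s^TKs=g$ for every unit vector $s$. Thus $K=gI$. Undoing the normalization, we have proved that every representation (5.1), at every point of $D$, satisfies

$$(6.10)\qquad K=gB_*^{-1}.$$

*Step 4. The constant $g$ is $0$ or $-1$.* Keep the normalization, and suppose that $g\ne0$. Then (5.1) reads
$$\varphi=(1+1/g)I+Y^{-1},\qquad Y=-g(I+gG).$$
Choose $E_1$ near $0$ with $B_1=\varphi(E_1)\ne I$, and put $M=Y(E_1)^{-1}=B_1-(1+1/g)I$.

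The function $G_1=M-MYM$ is a quotient of an affine symmetric matrix function by an affine scalar function, and it vanishes at $E_1$. Moreover,
$$\varphi=B_1+(I-G_1M^{-1})^{-1}G_1.$$
This is a representation (5.1) at $E_1$. By (6.10), $-M^{-1}=gB_1^{-1}$, that is, $(1+g)(B_1-I)=0$. Hence $g=-1$.

If $g=-1$, then $\varphi(E)^{-1}=I-G$, which has the form (5.1) with $K=0$. The map $E\mapsto\varphi(E)^{-1}$ satisfies (6.6) for the invariant update $(B,s,y)\mapsto U(B^{-1},y,s)^{-1}$. In view of (6.3), it remains only to treat the case $K=0$.

*Step 5. Determination of $U$.* If $K=0$, (6.7) gives
$$h=\frac{C-\theta aI}{1+\mu(Z)}.$$
Since $h$ is even in $b$, the linear functional $\mu$ does not depend on $b$, and then neither does $h$. By (6.9),
$$\gamma(a)(1+\mu)(I+C)=C+(1+\mu-\theta a)I.$$
Taking $C$ nonscalar, we find that $\gamma(a)(1+\mu)=1$ and $\mu=\theta a$. Thus
$$U(I+Z,s,s)=\operatorname{diag}\Big(1,\frac{I+C}{1+\theta a}\Big)=\mathrm{DFP}_\theta(I+Z,s,s)$$
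for small $Z$.

If $(B,s,y)$ is near $(I,e_1,e_1)$, there is $W\in\mathbb S_+$ near $I$ with $Ws=y$. The transformation $T=W^{-1/2}$, followed by a common scaling of $s$ and $y$, reduces the triple to the case just treated. Since the transformations (6.1) act transitively on $\mathcal C$, we have $U=\mathrm{DFP}_\theta$ near $\mathcal C$.

*Step 6. The range of $\theta$.* By Steps 1 and 2, the projections
$$Z\mapsto(I-ss^T)[Z-\theta(s^TZs)I](I-ss^T),\qquad|s|=1,$$
are all self-adjoint for one scalar product on $\mathbb S$. Orthogonal conjugations permute these projections. So they remain self-adjoint after we average the scalar product over the orthogonal group. An orthogonally invariant scalar product on $\mathbb S$ is a positive multiple of
$$\operatorname{tr}(ZZ')+\kappa\operatorname{tr}Z\operatorname{tr}Z',\qquad\kappa>-1/n.$$

The matrix $(1-\theta)ss^T+\theta I$ is in the kernel of the projection, and $ww^T$ is in its range if $w\perp s$. Their orthogonality gives $\theta+\kappa(1+(n-1)\theta)=0$. Hence
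$$1-\theta=\frac{1+n\kappa}{1+(n-1)\kappa}>0,\qquad 1+(n-1)\theta=\frac1{1+(n-1)\kappa}>0.$$
This is the stated range. $\square$

**Corollary 6.3.** *Let $n\ge3$ and $\omega\in\mathbb R$. The Broyden update $(1-\omega)\mathrm{BFGS}_0+\omega\,\mathrm{DFP}_0$ is covered, in the sense of (a) and (b), only if $\omega=0$ or $\omega=1$.*

*Proof.* This update is invariant, and $h(a,b,C)=C-(1-\omega)bb^T/(1+a)$. So $g=\omega-1$, and Step 4 applies. $\square$

*Remarks.* Theorem 6.2 describes the reach of the projection theory. It does not assert that other updates fail to converge.

The norm (6.4) shows one effect of $\theta$. Suppose that $B_0=(1+\zeta)J(x_*)$ is wrong only in scale. For $0\le\theta<1$, the squared distance from $(1,B_0)$ to the ray of parameters representing $J(x_*)$ is
$$\frac{n(1-\theta)\zeta^2}{1+(n-1)\theta}.$$
This equals $n\zeta^2$ for DFP. For $0<\theta<1$, it is at most $(1-\theta)\zeta^2/\theta$ in every dimension. We have not studied the practical performance of (6.2) and (6.3).
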